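# Inverting Before Smoothing: Sharp Lower Bounds for Two-Step Estimators of the Implied Volatility Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Fengler and Wang (2003) fit the implied volatility surface directly to option prices, because pricing errors may bias procedures that first invert each price and then average. We determine how far such two-step procedures can be repaired. We admit every ratio of two sums of functions of single prices, and hence arbitrary price-by-price bias corrections and weights. If the errors have a Gaussian component of fixed size, no such estimator converges at a polynomial rate, even on a one-parameter family of arbitrage-free surfaces. For Hölder surfaces in a volatility band, a regular design and a known sub-Gaussian error law with such a component, the best pointwise rate is $\exp\{-(\Lambda+o(1))\log n/\log\log n\}$, where $2/\Lambda$ is a condenser capacity. In the same setting, sums of functions of $d$ prices recover the minimax rate at a sharp threshold proportional to $\log\log n$. Both constants rest on a structural result: implied volatility is a Pick function of the option price, with explicit branch cuts.

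**Keywords:** implied volatility surface, two-step estimator, minimax lower bound, Pick function, rational approximation

## 1 Introduction

Options are traded in prices but compared in volatilities, so every estimate of the implied volatility surface (IVS) must invert the Black-Scholes (BS) formula at some stage. Most estimators invert first and smooth afterwards. Examples are the quadratic fits of Shimko (1993) and the kernel smoothers of Aït-Sahalia and Lo (1998) and Cont and da Fonseca (2002). The inversion turns centered pricing errors into volatility errors that are no longer centered. Hentschel (2003) documents the size of these errors and proposes weights to reduce their effect.

Fengler and Wang (2003) avoid the first step. Given normalized prices $Y_i$ at moneyness-maturity pairs $x_i$, and kernel weights $w_i$ localized at a point $x_0$, they take

$$\hat\sigma^{LS}=\arg\min_\sigma\sum_{i=1}^n w_i\{Y_i-C^{BS}(x_i,\sigma)\}^2. \tag{1}$$

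They give a central limit theorem at the usual kernel rate. They do not prove that a two-step estimator must do worse, and one might expect a suitable bias correction or weighting to remove the difference. To decide this, we call

$$\hat\sigma=\frac{\sum_{i=1}^n A_i(Y_i)}{\sum_{i=1}^n B_i(Y_i)} \tag{2}$$

a *two-step estimator*. The measurable functions $A_i,B_i$ are arbitrary and may depend on $n$, the design and the error law. Here $A_i/B_i$ is a corrected implied volatility and $B_i$ is its weight.

We show that the difference cannot be removed when the errors have a Gaussian component. While (1) converges at a polynomial rate, no estimator (2) does. For a known sub-Gaussian error law we find the best rate of (2), including the constant in the exponent. For sums of functions of several prices, we then find how many prices must interact to match (1). The answer is an explicit multiple of $\log\log n$.

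The constants depend on the complex singularities of implied volatility as a function of the price. Cui et al. (2016) continue the BS price to complex volatilities, and Gerhold (2013) uses the singularity of the inverse at intrinsic value to show that it is not D-finite. Li (2008), Pistorius and Stolte (2012) and Glau et al. (2019) construct rational and polynomial approximations. We continue the inverse to an explicit cut plane and prove that it preserves the upper half-plane. To our knowledge this result and the statistical rates for (2) and for groups of prices are new.

The closest statistical work concerns functions of a normal mean. Only entire functions have unbiased estimators, Stefanski (1989), and otherwise bias reduction inflates the variance, Doss and Sethuraman (1989). Lepski et al. (1999) and Cai and Low (2011) quantify this trade-off by polynomial approximation. Once the singularities are known, their ideas handle plain sums in mean square, which is the case $d=1$ of Theorem 3. Our lower bound for general $d$ is in the spirit of the low coordinate degree method, see Kunisky (2024). Ratios need a different argument, since (2) need not have any moments. We show by a coupling that an accurate ratio forces its numerator and denominator to concentrate. This reduces the problem to rational approximation of Markov functions, whose theory is due to Gonchar (1978).

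Section 2 gives the model and the results. Section 3 discusses their scope and the size of the constants, and Section 4 concludes. All proofs are in the appendix.

## 2 The Limits of Two-Step Smoothing of the IVS

Let $x=(\kappa,\tau)$ denote forward moneyness and time to maturity. The BS call price divided by the asset price is

$$C^{BS}(x,\sigma)=\Phi(d_+)-\kappa\Phi(d_-),\qquad d_\pm=-\frac{\log\kappa}{\sigma\sqrt\tau}\pm\frac{\sigma\sqrt\tau}{2}.$$

We observe

$$Y_i=C^{BS}\{x_i,\sigma(x_i)\}+\epsilon_i,\qquad i=1,\dots,n,$$

at fixed design points in a compact rectangle $\mathcal X\subset(0,\infty)^2$. The target is $\sigma(x_0)$ at an interior point $x_0=(\kappa_0,\tau_0)$. A put differs from the corresponding call by a known constant, so puts are included.

Fix $0<\sigma_-<\sigma_+$. For $t\in[-1,1]$ define the surface $\sigma_t$ by

$$C^{BS}\{x,\sigma_t(x)\}=\tfrac{1-t}{2}\,C^{BS}(x,\sigma_-)+\tfrac{1+t}{2}\,C^{BS}(x,\sigma_+). \tag{3}$$

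These surfaces are real analytic. They are free of arbitrage, since they arise when a constant volatility is drawn at random from $\{\sigma_-,\sigma_+\}$. We write $P_t$ for the law of the data under $\sigma_t$.

Our assumptions are:

**(A1)** For some $c_0>0$ and all large $n$, each square in $\mathcal X$ of side $\ell\ge n^{-1/2}\log n$ contains between $c_0n\ell^2$ and $n\ell^2/c_0$ design points.

**(A2)** The surface belongs to the set $\Sigma$ of functions $\mathcal X\to[\sigma_-,\sigma_+]$ in a Hölder ball of order $\beta>0$. The ball is large enough to contain all $\sigma_t$.

**(A3)** The errors are i.i.d. with a fixed, known law, and $Ee^{z\epsilon_i}\le e^{Cz^2}$ for some $C$ and all real $z$.

**(A4)** $\epsilon_i=\delta Z_i+\zeta_i$, where $\delta>0$ is fixed, the $Z_i$ are standard normal, and all $Z_i,\zeta_i$ are independent.

Assumption (A1) holds almost surely for a random design whose density is bounded above and away from zero. Knowledge of the error law in (A3) favors two-step estimators, as (1) makes no use of it. In (A4), $\zeta_i$ may represent the bid-ask bounce. Throughout,

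$$\alpha=\frac{\beta}{2\beta+2},\qquad L_n=\frac{\log n}{\log\log n}.$$

We first record the benchmark, which follows from routine arguments.

**PROPOSITION 1.** *Assume (A1) to (A3) with $\beta\le2$, and put $h=n^{-1/(2\beta+2)}$. Let the weights $w_i\ge0$ sum to one and vanish outside an $O(h)$-neighborhood of $x_0$. Suppose that $\sum w_i^2=O(1/(nh^2))$ and $\sum w_i(x_i-x_0)=O(h^\beta)$. Then (1), minimized over $[\sigma_-,\sigma_+]$, has root mean squared error $O(n^{-\alpha})$ uniformly on $\Sigma$.*

For example, normalized quartic kernel weights satisfy these conditions almost surely when the design has a positive Lipschitz density.

For fixed $\kappa$, let $\psi(z)$ be the total implied volatility $\sigma\sqrt\tau$ belonging to the call price $z\in((1-\kappa)^+,1)$. Define

$$F=(-\infty,-\kappa]\ \cup\ [\min(0,1-\kappa),\max(0,1-\kappa)]\ \cup\ [1,\infty),$$

with the middle interval omitted if $\kappa=1$.

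**THEOREM 1.** *For every $\kappa>0$, the function $\psi$ extends holomorphically to $\mathbb C\setminus F$, and*

$$\psi(z)=a+\int_F\Big(\frac1{y-z}-\frac y{1+y^2}\Big)\rho(y)\,dy. \tag{4}$$

*Here $a$ is real, $\int_F\rho(y)(1+y^2)^{-1}dy<\infty$, and $\rho$ is continuous and strictly positive in the interior of $F$. In particular, $\psi$ is a Pick function: it maps the upper half-plane into itself.*

Now take $\kappa=\kappa_0$, and let $I=[C^{BS}(x_0,\sigma_-),C^{BS}(x_0,\sigma_+)]$ be the range of possible prices at $x_0$. Let $g$ be the Green function of $\mathbb C\setminus F$, with singularity $-\log|z-y|$. Put

$$V=\min_\nu\iint g\,d\nu\,d\nu,\qquad \Lambda=2V,\qquad \lambda=\operatorname{arcosh}\Big(1+\frac{2\operatorname{dist}(I,F)}{|I|}\Big), \tag{5}$$

where $\nu$ runs over the probability measures on $I$. Thus $1/V$ is the capacity of the condenser $(I,F)$.

In our main result, a zero denominator in (2) counts as an infinite error.

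**THEOREM 2.** *Assume (A1) to (A4), and let $\eta>0$.*

*(a) There are two-step estimators such that*

$$\sup_{\sigma\in\Sigma}P_\sigma\big\{|\hat\sigma-\sigma(x_0)|>e^{-(\Lambda-\eta)L_n}\big\}\longrightarrow0 .$$

*(b) There is $p_\eta>0$ such that, for all large $n$, every two-step estimator satisfies*

$$\int_{-1}^1P_t\big\{|\hat\sigma-\sigma_t(x_0)|>e^{-(\Lambda+\eta)L_n}\big\}\,dt\ \ge\ p_\eta .$$

Part (b) is a bound in probability, so it is not caused by rare large errors. Its proof uses neither (A1) nor (A3). It remains valid if each price is afterwards rounded to a tick or floored at zero. The failure of polynomial rates is moreover typical within the family (3).

**COROLLARY 1.** *Assume (A4), and let $\hat\sigma_n$ be any sequence of two-step estimators. For Lebesgue almost every $t\in[-1,1]$, there is no $a>0$ for which $n^a\{\hat\sigma_n-\sigma_t(x_0)\}$ is bounded in $P_t$-probability.*

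Hence no two-step estimator obeys the limit theorem of Fengler and Wang on this family when the norming $\sqrt{nh_1h_2}$ grows like a power of $n$.

Next we let prices interact. An estimator has *order $d$* if it is of the form

$$\hat\sigma=\sum_{S\subset\{1,\dots,n\},\ |S|\le d}A_S\big((Y_i)_{i\in S}\big)$$

with arbitrary measurable $A_S$. An example is an average of volatilities fitted to groups of $d$ prices. Let $R_{n,d}$ be the infimum of $\sup_{\sigma\in\Sigma}[E_\sigma\{\hat\sigma-\sigma(x_0)\}^2]^{1/2}$ over the estimators of order $d$.

**THEOREM 3.** *Assume (A1) to (A4), and let $0<\eta<\lambda$. There is $C$ such that, for all large $n$ and all $1\le d\le n$,*

$$C^{-1}\max\big\{n^{-\alpha},e^{-(\lambda+\eta)dL_n}\big\}\ \le\ R_{n,d}\ \le\ C\max\big\{n^{-\alpha},e^{-(\lambda-\eta)dL_n}\big\}.$$

*In particular, $R_{n,d}=O(n^{-\alpha})$ if $\liminf d/\log\log n>\alpha/\lambda$, whereas $n^\alpha R_{n,d}\to\infty$ if $\limsup d/\log\log n<\alpha/\lambda$.*

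The case $d=n$ contains all estimators and gives the classical minimax rate. So the rate in Proposition 1 cannot be improved on $\Sigma$.

## 3 Applications

### 3.1 Weights, Filters, and Bias Corrections

Any linear smoother of implied volatilities whose weights depend only on the design has order one. This includes polynomial regressions, splines, and kernel and local polynomial estimators. It remains of order one after any bias correction applied price by price.

The form (2) also contains weighted means of implied volatilities whose weights are evaluated at the observed prices, such as vega weights or the elasticity weights of Chiras and Manaster (1978). It contains the Nadaraya-Watson estimator computed after deleting prices that violate an arbitrage bound or a volatility filter: set $A_i=B_i=0$ for those prices.

Price-dependent weights do help. The domain $\mathbb C\setminus F$ contains the Bernstein ellipse of $I$ with parameter $e^\lambda$, and the minimal Green energy of $I$ in that ellipse is $\lambda$. Therefore $\Lambda\ge2\lambda$.

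Some restriction on the second step is unavoidable, since an arbitrary second step could undo the inversion. Theorem 2 does not cover local medians, nonlinear maps applied after averaging, or weights and bandwidths chosen from a pilot estimate.

### 3.2 The Size of the Constants

At the money, the complement of $I\cup F$ is a ring domain. Writing $I=[z_-,z_+]$, the classical formula for its modulus gives

$$\Lambda=2\pi\,\frac{\mathbf K(1-m)}{\mathbf K(m)},\qquad m=\frac{2(z_+-z_-)}{(1-z_-)(1+z_+)},$$

where $\mathbf K(m)$ is the complete elliptic integral of the first kind with parameter $m$.

Fengler and Wang keep volatilities between $0.1$ and $0.7$, and one of their smiles has 17 days to expiry. These values give $\lambda\approx4.3$ and $\Lambda\approx10.1$ at the money. At $\kappa_0=1.05$ they give $\lambda\approx0.095$, and at $\kappa_0=1.10$ they give $\lambda\approx0.002$. The obstruction is strongest in the wings, where prices lie close to the lower arbitrage bound.

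These constants do not depend on $\delta$, but the sample size at which the asymptotics take effect does. We make no finite-sample claim.

## 4 Conclusion

When pricing errors have a Gaussian component, smoothing before inverting improves the rate of convergence from subpolynomial to polynomial. No correction or weighting of single prices closes this gap. Under (A1) to (A4), the best exponent of a two-step estimator is determined by the position of the possible prices relative to the branch cuts of implied volatility. Sums over groups of prices close the gap once the group size passes $(\alpha/\lambda)\log\log n$.

## References

**Aït-Sahalia, Y. and A. Lo**, "Nonparametric estimation of state-price densities implicit in financial asset prices," *Journal of Finance*, 1998, *53*, 499–547.

**Cai, T. T. and M. G. Low**, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011, *39*, 1012–1041.

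**Chiras, D. P. and S. Manaster**, "The information content of option prices and a test of market efficiency," *Journal of Financial Economics*, 1978, *6*, 213–234.

**Cont, R. and J. da Fonseca**, "Dynamics of implied volatility surfaces," *Quantitative Finance*, 2002, *2*, 45–60.

**Cui, Y., S. del Baño Rollin, and G. Germano**, "Stability of calibration procedures: fractals in the Black-Scholes model," arXiv:1612.01951, 2016.

**Doss, H. and J. Sethuraman**, "The price of bias reduction when there is no unbiased estimate," *Annals of Statistics*, 1989, *17*, 440–442.

**Fengler, M. R. and Q. Wang**, "Fitting the smile revisited: A least squares kernel estimator for the implied volatility surface," SFB 373 Discussion Paper 2003,25, Humboldt-Universität zu Berlin, 2003.

**Gerhold, S.**, "Can there be an explicit formula for implied volatility?," *Applied Mathematics E-Notes*, 2013, *13*. arXiv:1211.4978.

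**Glau, K., P. Herold, D. B. Madan, and C. Pötz**, "The Chebyshev method for the implied volatility," *Journal of Computational Finance*, 2019, *23*. arXiv:1710.01797.

**Gonchar, A. A.**, "Zolotarev problems connected with rational functions," *Mathematics of the USSR-Sbornik*, 1969, *7*, 623–635.

**Gonchar, A. A.**, "On the speed of rational approximation of some analytic functions," *Mathematics of the USSR-Sbornik*, 1978, *34*, 131–145.

**Hentschel, L.**, "Errors in implied volatility estimation," *Journal of Financial and Quantitative Analysis*, 2003, *38*, 779–810.

**Kunisky, D.**, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

**Lepski, O., A. Nemirovski, and V. Spokoiny**, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999, *113*, 221–253.

**Levin, B. Ya.**, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.

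**Li, M.**, "Approximate inversion of the Black-Scholes formula using rational functions," *European Journal of Operational Research*, 2008, *185*, 743–759.

**Pistorius, M. and J. Stolte**, "Fast computation of vanilla prices in time-changed models and implied volatilities using rational approximations," arXiv:1203.6899, 2012.

**Saff, E. B. and V. Totik**, *Logarithmic Potentials with External Fields*, Springer, 1997.

**Shimko, D.**, "Bounds of probability," *Risk*, 1993, *6*, 33–37.

## A Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $d$, the surface or the estimator.

**PROOF OF PROPOSITION 1:**

Write $\bar\sigma=\sigma(x_0)$. The vega $C^{BS}_\sigma$ is bounded away from zero on $\mathcal X\times[\sigma_-,\sigma_+]$. At the minimizer, the derivative of the criterion in the direction of $\bar\sigma$ is nonnegative. This gives

$$c\,|\hat\sigma^{LS}-\bar\sigma|\le\sup_{s\in[\sigma_-,\sigma_+]}\Big|\sum_iw_i\{Y_i-C^{BS}(x_i,\bar\sigma)\}C^{BS}_\sigma(x_i,s)\Big|.$$

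The deterministic part is a weighted mean of a uniformly $\beta$-Hölder function vanishing at $x_0$, so it is $O(h^\beta)$. The supremum of the random part is at most its modulus at $\sigma_-$ plus the integral of the modulus of its $s$-derivative. Its $L^2$ norm is therefore $O\{(nh^2)^{-1/2}\}$. Both terms are $O(n^{-\alpha})$. ∎

**PROOF OF THEOREM 1:**

Put $k=\log\kappa$ and $\mathcal C(s)=\Phi(-k/s+s/2)-\kappa\Phi(-k/s-s/2)$. This function is holomorphic on $\Omega=\mathbb C\setminus\{0\}$, or on $\Omega=\mathbb C$ if $k=0$. It satisfies

$$\mathcal C'(s)=v(s)=\sqrt{\frac\kappa{2\pi}}\exp\Big(-\frac{k^2}{2s^2}-\frac{s^2}8\Big)\ne0,\qquad \mathcal C(-s)=1-\kappa-\mathcal C(s).$$

It maps $(0,\infty)$ onto $G_+=((1-\kappa)^+,1)$ and $(-\infty,0)$ onto $G_-=1-\kappa-G_+$. We follow the classical method of locating the singularities of an inverse function through asymptotic values.

*Step 1: asymptotic values.* The Mills ratio satisfies $\{1-\Phi(w)\}/\phi(w)=w^{-1}-w^{-3}+O(|w|^{-5})$ for $|\arg w|\le2\pi/3$. Hence, uniformly in $\operatorname{Re}s\ge0$,

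$$\begin{aligned}\mathcal C(s)&=1-4s^{-1}v(s)\{1+o(1)\},&&s\to\infty,\\ \mathcal C(s)&=(1-\kappa)^++k^{-2}s^3v(s)\{1+o(1)\},&&s\to0,\ k\ne0.\end{aligned} \tag{6}$$

By symmetry the same holds for $\operatorname{Re}s\le0$, with the constants $1$ and $(1-\kappa)^+$ replaced by $-\kappa$ and $\min(0,1-\kappa)$. Let $\mathcal S$ be the set of these constants, that is, the set of finite endpoints of $F$.

Suppose that $s\to\infty$ along a path on which $\mathcal C(s)\to z\in\mathbb C\setminus\mathcal S$. By (6), $v(s)/s$ approaches a set of two nonzero numbers, and by continuity it converges to one of them. A continuous branch of $s^2/8+\log s$ therefore converges. Its real part shows that $\cos(2\arg s)\to0$, so the continuous argument of $s$ stays bounded. But then $|s^2/8+\log s|\to\infty$, a contradiction. For $k\neq0$, paths with $s\to0$ are excluded in the same way, using $k^2/(2s^2)-3\log s$.

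*Step 2: continuation.* Since $\mathcal C$ is locally biholomorphic, the lift of a path can break down only by leaving every compact subset of $\Omega$. By Step 1, all paths in $\mathbb C\setminus\mathcal S$ lift. The monodromy theorem continues $\psi$ to the upper half-plane, and from there across each interval of $\mathbb R\setminus\mathcal S$, with $\mathcal C\{\psi(z)\}=z$.

Since $\mathcal C$ is real on the real axis, $\operatorname{Im}\psi$ has no zero in the upper half-plane. It is positive there because $\psi'>0$ on $G_+$. No real $s$ is mapped to the interior of $F$, so $\operatorname{Im}\psi(y+i0)>0$ in that interior.

*Step 3: $\psi$ is real on $G_-$.* Indicate the dependence on $k$ by a subscript. Let $\gamma_k$ be the upper semicircle from $\mathcal C_k(1)$ to $\mathcal C_k(-1)$, and let $e(k)$ be the endpoint of its lift starting at $1$. The lift avoids zero and solves $\dot s=\dot\gamma_k/v_k(s)$. So $e$ is continuous on $\mathbb R$.

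We have $\mathcal C_k\{e(k)\}=\mathcal C_k(-1)$. By the implicit function theorem, the closed set $\{k:e(k)=-1\}$ is also open. It contains $0$, because $\gamma_0$ is homotopic in the unit disc to a real segment, whose lift is real. Thus $e\equiv-1$, and $\psi$ coincides on $G_-$ with the real inverse of $\mathcal C$. If $k=0$, it is real analytic on all of $(-1,1)$.

*Step 4: the representation.* Schwarz reflection extends $\psi$ to $\mathbb C\setminus F$. The Nevanlinna representation and Stieltjes inversion give (4) with $\rho=\pi^{-1}\operatorname{Im}\psi(\cdot+i0)$, up to atoms on $\mathcal S$ and a term $bz$ with $b\ge0$. There are no atoms, since by (6) $\psi$ grows at most logarithmically at the ends of $G_\pm$. If $b>0$, then $\psi(iy)\sim biy$ as $y\to\infty$, and (6) contradicts $\mathcal C\{\psi(iy)\}=iy$. ∎

**TWO LEMMAS:**

Normalize the prices by

$$u(x)=\frac{2C^{BS}\{x,\sigma(x)\}-C^{BS}(x,\sigma_+)-C^{BS}(x,\sigma_-)}{C^{BS}(x,\sigma_+)-C^{BS}(x,\sigma_-)}\in[-1,1],$$

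and let $U_i$ be the same affine function of $Y_i$ at $x_i$. The Hölder norm of $u$ is bounded uniformly on $\Sigma$. With $f(t)=\sigma_t(x_0)$ and $u_0=u(x_0)$ we have $\sigma(x_0)=f(u_0)$.

From now on $I$, $F$ and $g$ refer to this scale. Thus $I=[-1,1]$, $\min_F|y|=\cosh\lambda$, $f'>0$ on $I$, and $f$ has a representation (4).

**LEMMA 1.** *There is $C_1\ge1$ such that the following holds for large $n$, all $\ell\ge1$ and all $1\le J\le\log n$. There are $J$ disjoint subsamples, each of which yields, for every real polynomial $p$ of degree at most $\ell$, an estimator $\hat p$ of order one with*

$$\|\hat p-p(u_0)\|_{L^2}\le\max_I|p|\cdot\{J(C_1\ell)^\ell/n\}^\alpha\qquad\text{uniformly on }\Sigma .$$

*Proof.* Put $\vartheta=J\ell^\ell/n$. If $\vartheta>1$, take $\hat p=0$. Otherwise let $h=h_0\vartheta^{1/(2\beta+2)}$ with a small fixed $h_0$.

Choose disjoint squares around the points of a fixed $\lceil\beta\rceil\times\lceil\beta\rceil$ grid. If they are small enough, any selection of one point from each square has uniformly bounded interpolation weights that reproduce the value at the origin of all polynomials of degree less than $\beta$. Scale the squares by $h$ and translate them by $x_0$. By (A1) there are at least $cnh^2$ disjoint selections of design points. Divide them evenly into $J$ groups and average within each group. This gives reproducing weights with $\sum|w_i|\le C$ and $\sum w_i^2\le CJ/(nh^2)$.

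The function $M_i(z)=Ee^{z\{U_i-u(x_i)\}}$ is known and entire, with $M_i(0)=1$ and $|M_i(z)|\le e^{C|z|^2}$. The minimum modulus theorem, Levin (1964, Chapter I, Theorem 11), gives

$$\log|M_i(z)|\ge-C\log\max_{|w|=2eR}|M_i(w)|$$

in $|z|\le R$, outside discs whose radii sum to at most $R/8$. So for $j\ge1$ we have $|M_i|\ge e^{-Cj}$ on some circle about zero with radius in $[\sqrt j/2,\sqrt j]$. Integrating over it, define the real function

$$H_{ij}(y)=\frac{j!}{2\pi\mathrm i}\oint\frac{e^{zy}}{M_i(z)}\frac{dz}{z^{j+1}}.$$

Then $EH_{ij}(U_i)=u(x_i)^j$ and $\|H_{ij}(U_i)\|_{L^2}\le(Cj)^{j/2}$. The Hölder norm of $u^j$ is at most $C^j$. Hence for $j\le\ell$, the sum $\sum_iw_iH_{ij}(U_i)$ estimates $u_0^j$ with $L^2$ error at most $C^\ell(h^\beta+\vartheta^{1/2}/h)\le C^\ell\vartheta^\alpha$. Finally, the absolute coefficients of $p$ sum to at most $C^\ell\max_I|p|$. ∎

Part (a) of the next lemma is the construction of Gonchar (1978). Part (b) is a converse on finite sets, which allows poles between the nodes.

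**LEMMA 2.** *(a) There are real polynomials $p,q$ of degree at most $D$ such that, on $I$,*

$$C^{-D}\le q\le C^D,\qquad |f-p/q|\le e^{-\Lambda D+o(D)}.$$

*(b) Let $N=2D+2$ and let $t_1,\dots,t_N\in I$ be distinct. If real polynomials $p$ and $q\not\equiv0$ of degree at most $D$ satisfy $|p-fq|\le r|q|$ at every $t_j$, then*

$$\log r\ge-\max_j\sum_{i\ne j}g(t_i,t_j)-o(N),$$

*uniformly in the nodes and the polynomials.*

*Proof.* Let $G$ be the component of $\mathbb R\setminus F$ containing $I$. Send a point of $G\setminus I$ to infinity by a Möbius map preserving the upper half-plane. This preserves Green functions, degrees of rational functions and the hypothesis of (b). Now $F$ is a compact union of intervals lying on one side of $I$, and

$$f(t)=a+\int_F\frac{d\mu(y)}{y-t}.$$

Here $\mu$ is finite and has a continuous positive density on $F$ outside a finite set.

(a) By Gonchar (1969), the infimum of $\max_I|R|/\min_F|R|$ over rational functions $R$ of degree at most $D$ is $e^{-VD+o(D)}$. Take a nearly optimal $R=\omega_0/\pi_0$ in lowest terms, and let $\omega$ be the polynomial equal to $|\omega_0|^2$ on $\mathbb R$. Let $q$ be the orthogonal polynomial of degree $D$ for $d\mu/\omega$, and put

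$$\mathcal J(t)=\int\frac{q(y)}{y-t}\frac{d\mu(y)}{\omega(y)},\qquad p=qf-\omega\mathcal J.$$

Then $p$ is a polynomial. Its degree is at most $D$, since $\mathcal J(t)=O(|t|^{-D-1})$.

By orthogonality, $\pi(t)\mathcal J(t)=\int q\pi\,(y-t)^{-1}d\mu/\omega$ for every polynomial $\pi$ of degree at most $D$. Apply this to $q$ and to $\pi_0$, and use the Cauchy-Schwarz inequality. For $t\in I$ we obtain

$$\Big|f(t)-\frac{p(t)}{q(t)}\Big|\le\frac{\omega(t)}{|\pi_0(t)|^2}\int\frac{|\pi_0(y)|^2}{\omega(y)}\frac{d\mu(y)}{|y-t|}\le e^{-2VD+o(D)}.$$

The zeros of $q$ lie in the convex hull of $F$. In the original coordinate the denominator can therefore be written as $\prod_j(1-t/y_j)$, with real or infinite $y_j$ and $|y_j|\ge\cosh\lambda$. This gives the bounds on $q$.

(b) Now let $\omega(y)=\prod_j(y-t_j)$ and $R=q^2/\omega$. Since $N$ is even, $R\ge0$ on $F$. The divided difference at $t_1,\dots,t_N$ annihilates polynomials of degree at most $2D$. It therefore sends $q(t)^2/(y-t)$ to $R(y)$. Applying it to $q^2f-pq$ gives

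$$\int_FR\,d\mu=\sum_j\frac{q(t_j)\,(qf-p)(t_j)}{\omega'(t_j)}\le r\sum_j|\operatorname{res}_{t_j}R|. \tag{7}$$

Fix $\theta>0$. Delete from $F$ small neighborhoods of the finitely many exceptional points. We obtain a compact union of intervals $F'$ on which the density of $\mu$ is bounded below. Let $g'$ be the Green function of its complement. As the neighborhoods shrink, $g'-g$ decreases to a bounded harmonic function with zero boundary values outside a finite set, hence to zero. By Dini's theorem we may assume $g'\le g+\theta$ on $I\times I$.

Normalize $\max_{F'}R=1$. The maximum principle gives $\log|R(z)|\le\sum_ig'(z,t_i)$, so that

$$|\operatorname{res}_{t_j}R|\le C\exp\Big\{\theta N+\sum_{i\ne j}g(t_i,t_j)\Big\}.$$

It also gives $|R|\le e^{\theta N}$ on a fixed complex neighborhood of $F'$. By Cauchy's estimate, $R\ge1/2$ on a subinterval of $F'$ of length $ce^{-\theta N}$. The left side of (7) is thus at least $ce^{-\theta N}$. Since $\theta$ is arbitrary, (b) follows. ∎

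**PROOF OF THEOREM 2:**

(a) Fix a small $\theta>0$, and take $p,q$ from Lemma 2(a) with $D=\lfloor(1-\theta)L_n\rfloor$. For large $n$ we have $(C_1D)^D\le n^{1-\theta}$, and $C^D=n^{o(1)}$. Lemma 1 gives estimators $\hat p,\hat q$ of order one with $L^2$ errors at most $n^{-\alpha\theta+o(1)}$. Since $q(u_0)\ge n^{-o(1)}$, the two-step estimator $\hat p/\hat q$ is within $n^{-\alpha\theta/2}$ of $(p/q)(u_0)$ with probability tending to one, uniformly on $\Sigma$. Its error is then at most $e^{-\{(1-\theta)\Lambda-o(1)\}L_n}$.

(b) Choose $\theta\in(0,1)$ with $2(1+\theta)^2(V+\theta)<\Lambda+\eta$, and put

$$D=\lceil(1+\theta)L_n\rceil,\qquad N=2D+2,\qquad\Delta=1/\log n.$$

Steps 1 to 3 hold for any radius $0<r\le e^{-\Lambda L_n}$.

*Step 1: a model that is polynomial in $t$.* Let $a_i=\{C^{BS}(x_i,\sigma_+)-C^{BS}(x_i,\sigma_-)\}/(2\delta)\le1/\delta$. Under $P_t$, the price $Y_i$ is a fixed function of $(X_i,\zeta_i)$, where $X_i=ta_i+Z_i$. We regard these pairs as the observations. Their laws $P_{t,i}$ have the densities

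$$\ell_i(t,x)=\exp(ta_ix-t^2a_i^2/2)$$

with respect to $P_{0,i}$.

Let $\ell_i^D$ be the Taylor polynomial of $\ell_i$ in $t$ of degree $D$. For $t\in I$ and $|x|\le2\sqrt{\log n}$, Cauchy's estimate on the circle of radius $\sqrt D$ gives

$$|\ell_i-\ell_i^D|\le2D^{-D/2}\exp\big(C\sqrt{D\log n}+CD\big)=n^{-(1+\theta)/2+o(1)}.$$

Let $Q_{0,i}$ be $P_{0,i}$ conditioned on $|X_i|\le2\sqrt{\log n}$. Define $Q_{t,i}$ by the density

$$\tilde\ell_i=\ell_i^D+1-\int\ell_i^D\,dQ_{0,i}$$

with respect to $Q_{0,i}$. The discarded event has $P_{t,i}$-probability $O(n^{-3/2})$, and $|\log\ell_i|\le C\sqrt{\log n}$ on its complement. Hence $\tilde\ell_i/\ell_i=1+O(n^{-1/2-\theta/4})$.

It follows that $Q_{t,i}$ is a probability measure, and that its $\chi^2$ divergence from the conditioned $P_{t,i}$ is $o(1/n)$. So the total variation distance between $Q_t=\bigotimes_iQ_{t,i}$ and $P_t$ tends to zero, uniformly in $t$. For large $n$ and $t,t'\in I$ we also have:

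- (Q1) The $Q_{t,i}$-expectation of a bounded function is a polynomial in $t$ of degree at most $D$.
- (Q2) $Q_{t,i}\le HQ_{t',i}$, where $H=\exp(C\sqrt{\log n})$.
- (Q3) $Q_{t,i}\le2Q_{t',i}$ if $|t-t'|\le\Delta$.
- (Q4) There is $c_*\in(0,1/2]$ such that $Q_{0,i}(E)\ge1/2$ implies $Q_{t,i}(E)\ge c_*$.

The last property follows from the Cauchy-Schwarz inequality and $\int\tilde\ell_i^{-1}dQ_{0,i}\le C$.

Put $\gamma=c_*/400$, $\xi_i=(A_i,B_i)$ and $\xi=\sum_i\xi_i$. The estimator is within $r$ of $f(t)$ exactly when $\xi$ lies in the cone

$$\Gamma_t=\{(a,b):b\ne0,\ |a-f(t)b|\le r|b|\}.$$

Call $t$ *good* if $Q_t(\xi\in\Gamma_t)\ge1-\gamma$, and *bad* otherwise.

*Step 2: accuracy forces concentration.* Let $r'=C_2r/\Delta$ with a large constant $C_2$. Call $t$ *stable* if there is a vector $z=(z_1,z_2)\ne0$ with

$$Q_t(|\xi-z|\le r'|z|)\ge1-10\gamma,\qquad|z_1-f(t)z_2|\le r'|z|. \tag{8}$$

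We claim that if $t,t'$ are good and $|t-t'|=\Delta$, then one of them is stable.

Let $m(t)>0$ be the least number with $Q_t\{|\xi|>m(t)\}\le1/20$. Label the two points so that $m=m(t)\ge m(t')$. Note that $Q_t(|\xi|\ge m)\ge1/20$.

By (Q3), $2Q_{t',i}-Q_{t,i}$ is a probability measure. Generate $\xi_i^\circ$ under it, and generate $\xi_i$ and $\xi_i^*$ under $Q_{t,i}$. Let $S$ be a uniformly random subset of $\{1,\dots,n\}$. All of these are taken independent. Define

$$\xi^S=\sum_{i\in S}\xi_i+\sum_{i\notin S}\xi_i^\circ,\qquad G_S=\sum_{i\in S}(\xi_i^*-\xi_i).$$

The vectors $\xi$ and $\xi+G_S$ have the law of the sum under $Q_t$. The vectors $\xi^S$ and $\xi^S+G_S$ have its law under $Q_{t'}$. The same holds with $S^c$ in place of $S$. So, except with probability $8\gamma$, all these vectors lie in their respective cones.

Suppose that they do, and that the event

$$\mathcal E=\{\max(|\xi|,|\xi^S|,|\xi^{S^c}|)\le m\}$$

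occurs. Subtracting the cone inequalities gives

$$|G_{S,1}-f(s)G_{S,2}|\le r(2m+|G_S|)\qquad\text{for }s=t,t'.$$

Since $|f(t)-f(t')|\ge c\Delta$ and $r/\Delta\to0$, we get $|G_S|\le Crm/\Delta$. The same bound holds for $G_{S^c}$, and hence for $\sum_i\xi_i^*-\xi=G_S+G_{S^c}$.

The event $\mathcal E$ has probability at least $17/20$ and does not involve the starred variables. By Fubini's theorem, there is a realization of the other variables in $\mathcal E$ for which the exceptional event has conditional probability at most $10\gamma$. Let $z$ be the value of $\xi$ in this realization. Since $\sum_i\xi_i^*$ is an independent copy of $\xi$,

$$Q_t(|\xi-z|\le Crm/\Delta)\ge1-10\gamma .$$

As $11\gamma<1/20$, this event meets $\{|\xi|\ge m\}\cap\{\xi\in\Gamma_t\}$. Therefore $|z|\ge m/2$, and both parts of (8) follow.

*Step 3: a rational approximation.* Let $t_1,\dots,t_N$ be distinct stable points with vectors $z^{(j)}$. Put $s_j=r'|z^{(j)}|$, and label the points so that $s_1$ is smallest. Let $W_i$ stand for $A_i$ throughout, or for $B_i$ throughout. Let $m_i$ be a median of $W_i$ under $Q_0$, and let $\widetilde W_i$ be the difference of two independent copies of $W_i$. By (Q4), for all $t$ and $y>0$,

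$$Q_t(|W_i-m_i|>y)\le c_*^{-1}Q_t(|\widetilde W_i|>y). \tag{9}$$

By (8), $Q_{t_j}(|\sum_i\widetilde W_i|>2s_j)\le20\gamma$. This has two consequences.

First, Lévy's inequality gives $Q_{t_j}(\max_i|\widetilde W_i|>2s_j)\le40\gamma$. By independence, $\sum_iQ_{t_j}(|\widetilde W_i|>2s_j)\le80\gamma$. With (9),

$$Q_{t_j}\big(\max_i|W_i-m_i|>2s_j\big)\le1/5. \tag{10}$$

Second, for $0\le v\le1/(2s_1)$ we have

$$\prod_iE_{t_1}\cos(v\widetilde W_i)=E_{t_1}\cos\Big(v\sum_i\widetilde W_i\Big)\ge1/3,$$

where expectations refer to $Q$. The factors lie in $[0,1]$, so $\sum_iE_{t_1}\{1-\cos(v\widetilde W_i)\}\le\log3$. Average over $v$, and then apply (9) and (Q2). This gives

$$\sum_iE_t\min\{(W_i-m_i)^2/s_1^2,\,1\}\le CH\qquad\text{for all }t\in I. \tag{11}$$

Let $\overline W_i$ be $W_i$ clipped to $[m_i-s_1,m_i+s_1]$, and put $\pi(t)=\sum_iE_t\overline W_i$. By (Q1), $\pi$ is a polynomial of degree at most $D$. By (11) and the inequalities of Chebyshev and Markov, each of the events

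$$\Big|\sum_i\overline W_i-\pi(t_j)\Big|\le C\sqrt H\,s_1,\qquad\#\{i:W_i\ne\overline W_i\}\le CH$$

has $Q_{t_j}$-probability at least $3/4$. With positive probability, both hold together with the event in (8) and with $\max_i|W_i-m_i|\le2s_j$, by (10). So $\pi(t_j)$ is within $CHs_j$ of the corresponding coordinate of $z^{(j)}$.

Let $p$ and $q$ be the polynomials obtained from the $A_i$ and the $B_i$. Since $Hr'\to0$, the second part of (8) gives $q(t_j)\ne0$ and $|p-fq|\le CHr'|q|$ at each $t_j$. As $\log(H/\Delta)=o(L_n)$, Lemma 2(b) shows that any $N$ distinct stable points satisfy

$$\log r\ge-\max_j\sum_{i\ne j}g(t_i,t_j)-o(L_n). \tag{12}$$

*Step 4: choice of the nodes.* The minimizing measure in (5) has Green potential at most $V$ everywhere, Saff and Totik (1997, Section II.5). Let $X$ have this law, and let $U$ be independent and uniform on $I$. The function $g(t,y)+\log|t-y|$ is continuous near $I\times I$. Hence, for small $\varepsilon>0$, the law $\nu_0$ of $(1-\varepsilon)X+\varepsilon U$ has potential at most $V+\theta$ on $I$. It has a density bounded by some $M_0$.

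Put $N'=\lceil(1+\theta)N\rceil$. Let $y_j$ be the $(j-1/2)/N'$-quantile of $\nu_0$, and set $I_j=[y_j,y_j+1/(2M_0N')]\subset I$. Any points $t_j\in I_j$ satisfy $|t_i-t_j|\ge|i-j|/(2M_0N')$, and their empirical measure converges weakly to $\nu_0$, uniformly in the choice. Truncating the logarithmic singularity of $g$ at distance $\varepsilon'$ changes $\sum_{i\ne j}g(t_i,t_j)$ by at most $4M_0\varepsilon'N'$. Consequently,

$$\max_j\sum_{i\ne j}g(t_i,t_j)\le N'\{V+\theta+o(1)\}. \tag{13}$$

Since $g\ge0$, this also holds for any subset of the points.

Take $r=e^{-(\Lambda+\eta)L_n}$, and suppose that the bad set has measure at most $\theta/(12M_0)$. Since $\Delta=o(1/N')$, an interval $I_j$ that contains no two good points at distance $\Delta$ is at least one third bad. There are at most $\theta N'/2$ such intervals. By Step 2, at least $N$ of the $I_j$ contain a stable point. Then (12) and (13) give

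$$\Lambda+\eta\le2(1+\theta)^2(V+\theta)+o(1),$$

contrary to the choice of $\theta$.

Thus $\int_IQ_t(\xi\notin\Gamma_t)\,dt\ge\gamma\theta/(12M_0)$ for large $n$. By Step 1, (b) holds with $p_\eta=\gamma\theta/(24M_0)$. ∎

**PROOF OF COROLLARY 1:**

Fix $a>0$ and an interval $I'\subset I$, and use Steps 1 to 3 above with $r=n^{-a}$. Divide $I'$ into $4N$ equal cells. If less than $1/20$ of $I'$ is bad, then fewer than $3N/5$ cells lack a stable point. So at least $N$ of the even-numbered cells contain one. In increasing order these points satisfy $|t_i-t_j|\ge c|i-j|/N$, whence $\sum_{i\ne j}g(t_i,t_j)=O(N)$. Now (12) gives $a\log n=O(L_n)$, which is false for large $n$. Therefore

$$\liminf_{n\to\infty}\frac1{|I'|}\int_{I'}P_t\{|\hat\sigma_n-f(t)|>n^{-a}\}\,dt\ge\gamma/20 .$$

Let $E_a$ be the set of $t$ at which the integrand tends to zero. By dominated convergence, $E_a$ has relative measure at most $1-\gamma/20$ in every interval. By the Lebesgue density theorem it is a null set. Every $t$ at which a polynomial rate holds belongs to $E_a$ for some rational $a>0$. ∎

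**PROOF OF THEOREM 3:**

Let $f=\sum_{m\ge0}f_mT_m$ be the Chebyshev expansion of $f$. Expanding the kernel in (4) gives, for $m\ge1$,

$$f_m=2\int_F(\operatorname{sgn}y)^{m+1}\,\frac{e^{-m\operatorname{arcosh}|y|}}{\sqrt{y^2-1}}\,\rho(y)\,dy .$$

For odd $m$ the integrand is positive. Hence, for each $\theta>0$,

$$|f_m|\le Ce^{-\lambda m}\quad\text{for all }m,\qquad f_m\ge c\,e^{-(\lambda+\theta)m}\quad\text{for odd }m. \tag{14}$$

*Lower bound.* For the term $n^{-\alpha}$, compare the constant surface $(\sigma_-+\sigma_+)/2$ with its perturbation by a smooth bump at $x_0$ of width $h=n^{-1/(2\beta+2)}$ and height $ch^\beta$. Both lie in $\Sigma$. By (A1) and (A4), the Kullback-Leibler divergence between the two laws is at most $Cnh^{2+2\beta}=C$. Le Cam's two-point bound gives $R_{n,d}\ge cn^{-\alpha}$.

For the second term, let $\hat\sigma$ have order $d$ and, without loss of generality, maximal risk at most one. Then $\|\hat\sigma\|_{L^2(P_0)}\le C$. With $X_i,a_i$ as in Step 1 above and the Hermite polynomials $\mathrm{He}_j$, we have in $L^2(P_0)$

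$$\frac{dP_t}{dP_0}=\sum_{j_1,\dots,j_n\ge0}\ \prod_i\frac{(ta_i)^{j_i}\,\mathrm{He}_{j_i}(X_i)}{j_i!}.$$

All mixed differences of $\hat\sigma$ in $d+1$ distinct coordinates vanish. Therefore $\hat\sigma$ is orthogonal to each term with more than $d$ nonzero indices. Write $\int\hat\sigma\,dP_t=\sum_mb_mt^m$. The Cauchy-Schwarz inequality and the multinomial theorem give

$$b_m^2\le C\,\delta^{-2m}\binom nd\frac{d^m}{m!}\le Cn^d\Big(\frac{ed}{\delta^2m}\Big)^m .$$

With $D=\lceil(1+\theta)dL_n\rceil$, it follows that $\sum_{m>D}|b_m|\le Cn^{-\theta d/4}$ for large $n$, uniformly in $d$.

Every polynomial of degree at most $D$ has uniform distance at least $|f_m|/2$ from $f$ on $I$, for each $m>D$. By (14), the maximal bias over the family (3) is at least

$$c\,e^{-(\lambda+\theta)D}-Cn^{-\theta d/4}.$$

For small $\theta$ and large $n$ this exceeds $e^{-(\lambda+\eta)dL_n}$, again uniformly in $d$.

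*Upper bound.* The risk $R_{n,d}$ is nonincreasing in $d$, and at $d=\lfloor L_n\rfloor$ the claimed bound is already $Cn^{-\alpha}$. So we may assume $d\le L_n$. We use the identity

$$T_m(u)=\tfrac12\operatorname{tr}\mathbf M(u)^m,\qquad\mathbf M(u)=\begin{pmatrix}2u&-1\\1&0\end{pmatrix}.$$

The entries of $\mathbf M(u)^\ell$ are, up to sign, Chebyshev polynomials of the second kind. They have degree at most $\ell$ and are bounded by $\ell+1$ on $I$.

For $1\le m\le dL_n$, put $J=\min(d,\lceil\sqrt m\rceil)$ and $\ell=\lceil m/J\rceil\le L_n+1$. Write $\mathbf M^m$ as a product of $J$ powers with exponents at most $\ell$. Estimate the entries of the $j$-th factor at $u_0$ from the $j$-th subsample of Lemma 1. Let $\hat T_m$ be half the trace of the product of these estimates. It has order at most $d$.

Put $\vartheta_m=\{J(C_1\ell)^\ell/n\}^\alpha$, and replace $\hat T_m$ by zero if $\vartheta_m>1$. Telescoping the product and using the independence of its factors gives

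$$\|\hat T_m-T_m(u_0)\|_{L^2}\le J\{C(\ell+1)\}^J\vartheta_m\le e^{o(m)}\vartheta_m .$$

Here and below, $o(m)$ denotes a function of $m$ alone.

If $J=\lceil\sqrt m\rceil$, then $(C_1\ell)^\ell\le e^{o(m)}$. If $J=d$, then $C_1\ell\le\log n$ gives $(C_1\ell)^\ell\le C_1m(\log n)^{m/d}$. With $v=m/(dL_n)\in[0,1]$ we have $(\log n)^{m/d}=n^v$. In both cases, therefore, $\vartheta_m\le e^{o(m)}n^{-\alpha(1-v)}$. By (14),

$$|f_m|\,\|\hat T_m-T_m(u_0)\|_{L^2}\le Ce^{-\eta m+o(m)}\big\{e^{-(\lambda-\eta)dL_n}\big\}^v\big(n^{-\alpha}\big)^{1-v}.$$

The product of the last two factors is at most $\max\{n^{-\alpha},e^{-(\lambda-\eta)dL_n}\}$, and $e^{-\eta m+o(m)}$ is summable. The omitted tail of the Chebyshev series is at most $Ce^{-\lambda dL_n}$. Hence the estimator

$$\hat\sigma=f_0+\sum_{1\le m\le dL_n}f_m\hat T_m$$

has order $d$ and attains the stated bound. The threshold follows from $e^{-\lambda dL_n}=n^{-\lambda d/\log\log n}$. ∎
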